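# Exact distribution of spacing ratios for a localized state coupled to a chaotic spectrum of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized state embedded in a chaotic spectrum changes the statistics of the neighbouring levels. Tekur, Kumar and Santhanam obtained the resulting distribution of spacing ratios in a $3\times3$ random matrix model with Dyson index $\beta=1,2$. We treat the $N\times N$ model with one localized state, coupling $0<k<1$ and any $\beta>0$, identifying the localized level by its overlap with the bare state. The ratio distribution is expressed exactly as an average over the uncoupled ensemble. It converges as $N\to\infty$ at fixed coupling in units of the mean spacing, and the same expression holds in the limit. For $\beta=1,2,4$ we evaluate the limit through Fredholm series with explicit kernels. For $\beta=1,2$, its weak coupling form is shown to differ from the $3\times3$ result.

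## I. INTRODUCTION

The levels of a quantum system with a chaotic classical limit repel one another, and their fluctuations are described by random matrix theory. The ratio of consecutive spacings is a convenient measure of this repulsion, since it does not depend on the local density of states [1,2]. Many such systems also have scarred or bouncing ball states, which couple only weakly to the rest of the spectrum. These states are rare, so their effect is best seen by examining only the levels next to them.

Tekur, Kumar and Santhanam [3] modelled this situation by coupling one state to a $2\times2$ Gaussian block. They found the ratio distribution as a triple integral for $\beta=1$ and in closed form for $\beta=2$. In a physical spectrum, however, the localized state interacts with arbitrarily many levels. Without a localized state, exact results at infinite matrix size are available [2,4]. To our knowledge, no such ratio distribution is known when the localized state is present.

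The closest results for large matrices concern other quantities. Forrester and Rains [5] found the eigenvalue density of a bordered matrix. Bassler, Forrester and Frankel [6] obtained the finite-size correlation kernel of a bordered unitary ensemble, with a different variance in the corner entry, and its limit at the spectral edge. Kohler, Guhr and Åberg [7] calculated the distribution of a single perturbative overlap for a state coupled to an infinite chaotic background.

In this work we determine the joint law of the levels and their overlaps, and hence the ratio distribution, for every $\beta>0$ and every size $3\le N\le\infty$ (Theorem 1). For general $\beta$ the answer is an average over the uncoupled spectrum. Our main result, Theorem 2, carries out this average at $N=\infty$ in all three of Dyson's classes, at every coupling. Theorem 3 treats weak and strong coupling. The proofs are in the appendices.

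## II. RANDOM MATRIX MODEL

Let $N\ge3$, $n=N-1$, $b=\beta/2$, $0<k<1$ and $\sigma^2=k^2/(2-k^2)$. For $\beta=1,2,4$, consider real, complex or quaternion Hermitian matrices with density
$$
\mathcal P(H)\propto\exp\left(-b\,{\rm tr}\,\Sigma^{-2}H^2\right),\qquad \Sigma={\rm diag}(1,\dots,1,\sigma).\tag{1}
$$
The case $N=3$ is the model of Ref. [3]. Diagonalizing the $n\times n$ block brings $H$ to the form
$$
H=\begin{pmatrix}{\rm diag}(\mu_1,\dots,\mu_n)&v\\ v^T&h\end{pmatrix},\qquad v_j^2=\frac{k^2g_j}{\beta}.\tag{2}
$$
Here $\mu$ has the Gaussian $\beta$-ensemble density, proportional to $\prod_{j<m}|\mu_j-\mu_m|^\beta e^{-b\sum\mu_j^2}$. Each $g_j$ has density $g^{b-1}e^{-g}/\Gamma(b)$, and $h$ is a centred Gaussian of variance $\sigma^2/\beta$. The variables $\mu,g_1,\dots,g_n,h$ are independent. Equation (2) defines the model for all $\beta>0$.

Energies are measured in units of the mean spacing $d=\pi/\sqrt{2n}$, and the coupling is measured by
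$$
\kappa^2=\frac{nk^2}{\pi^2(1-k^2)},\qquad \tau=\frac b{\kappa^2}.\tag{3}
$$
For small $k$, $\kappa$ is the root mean square of $v_j/d$. Let $y_1<\dots<y_N$ be the eigenvalues of $H/d$. The *overlap* $w_j$ is the squared last component of the $j$th normalized eigenvector, so $\sum w_j=1$.

Let $X=\{x_j\}=\{\mu_j/d\}$ be the uncoupled spectrum in increasing order, and put
$$
\zeta(y)=\prod_j\Big(1-\frac y{x_j}\Big),\qquad S(y)=\sum_j\frac{g_j}{x_j-y},\qquad T=\sum_j\frac{g_j}{x_j^2}.\tag{4}
$$
For $N=\infty$, $X$ is the ${\rm Sine}_\beta$ process of unit density, the stationary bulk limit of the Gaussian and circular ensembles [8]. The expressions (4) are then limits in probability over $|x_j|\le L$ as $L\to\infty$, and $\zeta$ is the stochastic zeta function [9]. The levels and overlaps at $N=\infty$ are defined by
$$
f(y_j)=0,\qquad w_j=1/f'(y_j),\qquad f(y)=y-a+S(y)/\tau,\tag{5}
$$
where $a$ is an independent centred Gaussian of variance $1/(2\tau)$.

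Localized levels are selected with a weight $\varphi(w)$. We assume that $0\le\varphi(w)\le Cw$, that $\varphi$ has finitely many discontinuities, and that it is not almost everywhere zero. Each triple of consecutive levels contributes the ratio
$$
r=\frac{y_{j+1}-y_j}{y_j-y_{j-1}}
$$
with weight $\varphi(w_{j-1})+\varphi(w_j)+\varphi(w_{j+1})$. Taking expectations and dividing by the expected total weight $\mathcal N$ defines the ratio distribution $p_N(r)$.

A threshold $\varphi=\mathbf 1_{w>\theta}$ with $0<\theta<1$ plays the role of the entropy cutoff in Ref. [3]. The choice $\varphi(w)=w$ picks level $j$ with probability $w_j$. With this choice, $p_3$ is exactly the distribution calculated in Ref. [3].

## III. DISTRIBUTION OF SPACING RATIOS

### A. Arbitrary $\beta$ and $N$

Set $w=1-T/\tau$ and
$$
R(y)=C_N\,e^{-bd^2y^2}|\zeta(y)|^\beta\,w^{b-1}e^{-\tau wy^2}\mathbf 1_{w>0},\qquad
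C_N=(1-k^2)^{-bn}\sqrt{\frac{\tau(2-k^2)}{2\pi(1-k^2)}}.\tag{6}
$$
For $N=\infty$, take $d=0$ and $C_\infty=e^{b^2\pi^2/\tau}\sqrt{\tau/\pi}$.

**Theorem 1.** *Let $\beta>0$, $\kappa>0$ and $3\le N\le\infty$. For every measurable $F\ge0$,*
$$
\mathbb E\sum_jF\big(y_j,w_j;\{(y_m,w_m)\}_{m\ne j}\big)
=\int_{\mathbb R}dy\;\mathbb E\Big[R(y)\,F\Big(y,w;\Big\{\Big(x_m,\frac{g_m}{\tau x_m^2}\Big)\Big\}_m\Big)\Big].\tag{7}
$$
*In particular, with $\Psi=\varphi(w)R$ and $\Delta_j=x_{j+1}-x_j$,*
$$
p_N(r)=\frac1{\mathcal N}\,\mathbb E\sum_j\Delta_j\Bigg[\frac{\Psi\big(x_j+\frac{\Delta_j}{1+r}\big)}{(1+r)^2}
+\Psi(x_{j+1}+r\Delta_j)\,\mathbf 1_{r\Delta_j<\Delta_{j+1}}
+\frac{\Psi\big(x_j-\frac{\Delta_j}r\big)}{r^2}\,\mathbf 1_{\Delta_j<r\Delta_{j-1}}\Bigg].\tag{8}
$$
*The sum is over the bounded gaps of $X$, and $\Delta_0=\Delta_n=\infty$ for finite $N$. As $N\to\infty$ at fixed $\kappa$, $p_N$ converges weakly to $p_\infty$.*

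Thus the coupled spectrum is obtained by inserting one level $y$ into the uncoupled spectrum with the weight $R(y)$. No eigenvalue equation remains to be solved. The proof is in Appendix A.

### B. The cases $\beta=1,2,4$ at $N=\infty$

For ${\rm Re}\,\eta>0$, put $q(x)=\eta^2+x^2$. Powers of $q$ are continued analytically from $\eta>0$. Write ${\rm s}(x)=\sin(\pi x)/(\pi x)$, and let $K_\nu$ be the modified Bessel function. We define functions $\rho_m(x_1,\dots,x_m)$ for each class.

For $\beta=2$, let $\rho_m=\det[\Pi(x_j,x_l)]_{j,l=1}^m$, where
$$
\Pi(x,y)=\frac{(\eta^2+xy)\,{\rm s}(x-y)+(\eta/\pi)\cos\pi(x-y)}{\sqrt{q(x)}\sqrt{q(y)}}.\tag{9}
$$
Since $\Pi(x,x)=1+\eta/(\pi q(x))$, this kernel describes one additional level spread over a Breit–Wigner profile.

For $\beta=1,4$, let $\rho_m={\rm Pf}[\mathbf K(x_j,x_l)]_{j,l=1}^m$, where
$$
\mathbf K(x,y)=\begin{pmatrix}\frac12\delta_{\beta1}\,{\rm sgn}(x-y)-Q_\beta&-\partial_yQ_\beta\\-\partial_xQ_\beta&-\partial_x\partial_yQ_\beta\end{pmatrix}.\tag{10}
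$$
For $\beta=1$, $Q_1(x,y)=\int_y^xW(x,t)\,dt$, with
$$
W(x,y)=\Pi(x,y)+\frac1{\pi\sqrt{q(y)}}\Bigg\{\int_0^x\Big[\Big(\frac{\eta^2}{q(t)}-\gamma\Big)\sin\pi(t-y)+\frac{\eta t}{q(t)}\cos\pi(t-y)\Big]\frac{dt}{\sqrt{q(t)}}-A\cos\pi y\Bigg\},\tag{11}
$$
$$
\gamma=\pi\eta\Big(\frac{K_1(\pi\eta)}{K_0(\pi\eta)}-1\Big),\qquad
A=\int_0^1\frac{e^{-\pi\eta v}}{\sqrt{1-v^2}}\Big(\frac1{1+v}-\gamma\Big)dv.
$$
For $\beta=4$,
$$
Q_4(x,y)=\int_0^{x-y}{\rm s}(2t)\,dt+\frac{2\eta^2}{\pi(1+4\pi\eta)}\,
\frac{(\eta^2+xy)\sin2\pi(x-y)+\eta(x-y)\cos2\pi(x-y)}{q(x)q(y)}.\tag{12}
$$
Finally, for $\mathbf y=(y_1<y_2<y_3)$ define the Fredholm series $J_\eta$ and the function $Z$ by
$$
J_\eta(\mathbf y)=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{(y_1,y_3)^m}\rho_{m+3}(\mathbf y,\mathbf t)\,d\mathbf t,\qquad
Z(\eta)=2\Big(\frac{b\pi}\eta\Big)^{b-\frac12}K_{b-\frac12}(2b\pi\eta).\tag{13}
$$

**Theorem 2.** *Let $N=\infty$, $\beta\in\{1,2,4\}$ and $\kappa>0$. The expected density of three consecutive levels at $\mathbf y$, the $j$th of which has overlap $w\in(0,1)$, is*
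$$
\mathcal P_j(\mathbf y;w)=\frac{\tau^{3/2}e^{b^2\pi^2/\tau}}{\Gamma(b)}\,w^{b-1}e^{-\tau wy_j^2}
\int_{\eta_0-i\infty}^{\eta_0+i\infty}\frac{\eta\,d\eta}{\pi i}\,e^{\tau(1-w)\eta^2}Z(\eta)\,q(y_j)^bJ_\eta(\mathbf y),\tag{14}
$$
*for any $\eta_0>0$. The series and the integral converge absolutely. The ratio distribution is*
$$
p_\infty(r)=\frac1{\mathcal N}\sum_{j=1}^3\int_0^1\varphi(w)\,dw\int_{\mathbb R}dy\int_0^\infty s\,ds\;\mathcal P_j(y-s,\,y,\,y+rs;\,w),\tag{15}
$$
*with $\mathcal N=3$ when $\varphi(w)=w$.*

The proof, given in Appendix B, shows that a suitable average over the coupling turns the spectrum into a determinantal or Pfaffian process. This average is a Laplace transform, and Eq. (14) is its inverse.

## IV. WEAK AND STRONG COUPLING

Let $s_1,s_2$ be the spacings on the two sides of a typical level of ${\rm Sine}_\beta$, that is, under its Palm measure. Put $\Theta(r)=\mathbb E[s_1\mathbf 1_{s_2>rs_1}]$.

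**Theorem 3.** *Let $N=\infty$ and $\varphi(w)=w$.*

*(a) For every $\beta>0$, the distance from the selected level to its $m$th neighbour on either side is stochastically increasing in $\kappa$.*

*(b) For every $\beta>0$, as $\kappa\to0$ the distribution $p_\infty$ converges weakly to*
$$
p_{\rm weak}(r)=\frac13\left[\frac1{(1+r)^2}+\Theta(r)+\frac{\Theta(1/r)}{r^2}\right].\tag{16}
$$

*(c) For $\beta=1,2,4$, one has $p_{\rm weak}(0^+)=2/3$, and as $\kappa\to\infty$ the distribution $p_\infty$ converges weakly to the law of $s_2/s_1$.*

The proof is in Appendix C. The first term of Eq. (16) comes from triples with the localized level in the middle, and it is exactly the Poisson ratio density. At $k=0$, the formulas of Ref. [3] give $p_3(0)=1/\sqrt2$ for $\beta=1$ and $p_3(0)=2/\pi$ for $\beta=2$. Neither equals $2/3$, so they do not give the weak coupling law of an infinite spectrum.

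As a check on Eq. (14), take $\beta=2$ and replace $J_\eta$ by $\rho_1(y)$, which gives the density of a single level and its overlap. Multiply by $w$ and perform the two Gaussian integrals. The variable $U=\pi^2\kappa^2w/(1-w)$ then has density $(1+2U)e^{-U}/(2\sqrt{\pi U})$. This is Eq. (65) of Ref. [7], obtained there by supersymmetry for the perturbative overlap. Appendix C explains why the two must coincide.

## V. CONCLUSION

The ratio distribution for one localized state coupled to a Gaussian $\beta$-ensemble has an exact representation at every matrix size, and it has a limit when the coupling is fixed on the scale of the mean spacing. In Dyson's three classes this limit is given by Eqs. (9)–(15). With selection by overlap, it passes from Eq. (16) to the Wigner–Dyson law as $\kappa$ grows. For other $\beta$, the average in Eq. (8) remains unevaluated. We have not considered several interacting localized states or made numerical comparisons with physical spectra.

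## APPENDIX A: PROOF OF THEOREM 1

### 1. Finite $N$

We use the change of measure familiar from rank one perturbations [10]. At $k=1$, the eigenvalues $\lambda_j$ of (2) form the Gaussian $\beta$-ensemble of size $N$. The overlaps are independent of them and have density $\Gamma(Nb)\Gamma(b)^{-N}\prod w_j^{b-1}$ on the simplex [11]. (Diagonalizing the trailing block of the tridiagonal model of Ref. [11] gives Eq. (2).) By Mehta's integral [12], the normalizations $Z_N$ of the eigenvalue densities satisfy
$$
\frac{Z_N}{Z_n}=\sqrt{\frac{2\pi}\beta}\,\beta^{-bn}\,\frac{\Gamma(1+Nb)}{\Gamma(1+b)}.
$$
Since $h^2+\sum v_j^2=\sum w_j\lambda_j^2$, the density of (2) relative to the case $k=1$ is
$$
k^{-\beta n}\sigma^{-1}e^{-\beta(k^{-2}-1)(h^2+\sum v_j^2)}=k^{-\beta n}\sigma^{-1}e^{-\tau\sum w_jy_j^2}.
$$
Single out one of the $N$ levels, call it $y$, and call the others $x_m$. The left side of Eq. (7) becomes
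$$
\frac d\sigma\sqrt{\frac\beta{2\pi}}\Big(\frac{\beta d^2}{k^2}\Big)^{bn}\int dy\,e^{-bd^2y^2}\,
\mathbb E_X\prod_m|x_m-y|^\beta\int\prod_m\frac{w_m^{b-1}e^{-\tau w_mx_m^2}dw_m}{\Gamma(b)}\;w^{b-1}e^{-\tau wy^2}F,
$$
where $w=1-\sum w_m>0$. Substitute $g_m=\tau x_m^2w_m$ and use $\beta d^2/(k^2\tau)=(1-k^2)^{-1}$. This gives Eq. (7).

The level $y$ may be the middle, top or bottom member of a triple. It is then $x_j+\Delta_j/(1+r)$, $x_{j+1}+r\Delta_j$ or $x_j-\Delta_j/r$, respectively. Changing variables from $y$ to $r$ gives Eq. (8). Given $X$, the sum $T$ has a positive density on $(0,\infty)$, so $\mathcal N>0$. These deductions also apply at $N=\infty$ once Eq. (7) is known there.

### 2. Convergence of the model

The following truncation argument is of the kind used in Refs. [9,13].

**Lemma.** *Let simple point processes $X_n$, almost surely avoiding $0$, converge in law to $X={\rm Sine}_\beta$. Put $D_n(L)=\#(X_n\cap(0,L])-\#(X_n\cap[-L,0))$, and suppose that for $L\ge1$*
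$$
\mathbb E\,\#(X_n\cap[-L,L])\le CL,\qquad \mathbb E|D_n(L)|\le C\sqrt L.\tag{A1}
$$
*Attach independent marks $g_j$ as above. There is a coupling in which, almost surely, the marked points converge, $T_n\to T$, and $\zeta_n\to\zeta$ and $S_n\to S$ locally uniformly, the latter away from $X$.*

*Proof.* By Fatou's lemma, $X$ also obeys (A1). Summation by parts bounds the expected moduli of $\sum_{|x_j|>L}x_j^{-1}$ and $\sum_{|x_j|>L}(1+g_j)x_j^{-2}$ by $C'L^{-1/2}$ and $C'L^{-1}$. The centred sum $\sum_{|x_j|>L}(g_j-b)/x_j$ has variance at most $C'/L$. Hence
$$
\sum x_j^{-1},\qquad\sum g_jx_j^{-1},\qquad\sum x_j^{-2},\qquad\sum g_jx_j^{-2}
$$
exist and converge in law jointly with the marked points. Skorokhod's theorem makes this convergence almost sure. For bounded $y$ and large $|x|$, both $\log(1-y/x)+y/x$ and $(x-y)^{-1}-x^{-1}$ are $O(x^{-2})$. The remaining assertions follow. ∎

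The unfolded Gaussian and circular $\beta$-ensembles converge to ${\rm Sine}_\beta$ [8]. By Theorems 1 and 7 of Ref. [14], their counts in an interval of unfolded length $L$ differ from the semicircle or uniform prediction by $O(\log(2+L))$ in mean square, uniformly in the size. Both therefore satisfy (A1), with the circular ensemble extended periodically.

The levels of (2) are the zeros of
$$
f_n(y)=y-h/d+(1-k^2)S_n(y)/\tau,
$$
and $1/f_n(y)=\sum_jw_j/(y-y_j)$. The variance of $h/d$ tends to $1/(2\tau)$, so the lemma lets us assume $f_n\to f$ almost surely. On each gap of $X$, $f$ increases from $-\infty$ to $\infty$ with $f'>1$. Label the zeros by their gaps, counted from the gap containing $0$. Each level and each overlap then converges.

No overlap escapes to infinity. Indeed,
$$
\sum_j\frac{w_jy_j^2}{y_j^2+L^2}=1-{\rm Re}\frac{iL}{f_n(iL)},\qquad
\frac{|S(iL)-S(0)|}L\le\sum_j\frac{g_j}{|x_j|\,|x_j-iL|}.
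$$
The last sum tends to zero as $L\to\infty$, so the first tends to zero when $n\to\infty$ and then $L\to\infty$. The limiting overlaps therefore sum to one, and the overlaps converge in $\ell^1$.

### 3. The identity at $N=\infty$

Let $\mathbb Q_n$ be the law of the arguments of $F$ on the left of Eq. (7), when $j$ is chosen with probability $w_j$. We have shown that $\mathbb Q_n$ converges weakly to the corresponding law $\mathbb Q$ at $N=\infty$.

Let $\Lambda_n$ be the measure of the arguments on the right of Eq. (7), with Lebesgue measure for $y$. Then $\mathbb Q_n=\varrho_n\Lambda_n$ with $\varrho_n=wR(y)$. In terms of the chosen level,
$$
\varrho_n\le C_N\Big|\prod_{m\ne j}\Big(1-\frac{y_j}{y_m}\Big)\Big|^\beta
=C_N\left|\frac{y_j\,\zeta_n(y_j)}{w_jf_n(0)}\right|^\beta.
$$
The equality follows by differentiating $\prod_m(1-y/y_m)=f_n(y)\zeta_n(y)/f_n(0)$, where $\zeta_n$ belongs to the uncoupled block of $H$. Now $C_N\to C_\infty$ and $f(0)\ne0$ almost surely. Section A2 thus shows that $\varrho_n$ is tight under $\mathbb Q_n$.

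Take $F\ge0$ bounded, continuous and compactly supported in $y$. Let $\chi_L$ be a continuous cutoff equal to $1$ on $[0,L]$ and to $0$ beyond $L+1$. The lemma and bounded convergence give
$$
\mathbb Q_n[F\chi_L(\varrho_n)]=\Lambda_n[F\varrho_n\chi_L(\varrho_n)]\longrightarrow\Lambda_\infty[F\varrho_\infty\chi_L(\varrho_\infty)].
$$
Let $L\to\infty$, using tightness on the left and monotone convergence on the right. We obtain $\mathbb Q=\varrho_\infty\Lambda_\infty$, which is Eq. (7) after division by $w$.

Since $T$ has a density, almost surely no limiting overlap is a discontinuity of $\varphi$. The $\ell^1$ convergence and the bound $\varphi(w)\le Cw$ now give $p_N\to p_\infty$. ∎

## APPENDIX B: PROOF OF THEOREM 2

### 1. Average over the coupling

Let $\eta>0$, and draw $\tau$ from the probability density
$$
m_\eta(\tau)=Z(\eta)^{-1}\tau^{b-3/2}e^{-\eta^2\tau-b^2\pi^2/\tau}.
$$
Write $\mathbb E_\eta$ for the resulting average, and put $t_j=\tau w_j$. In Eq. (7), substitute $\tau=t+T$. The average of $e^{-\eta^2T}$ over the marks is $\prod(1+\eta^2/x_j^2)^{-b}=|\zeta(i\eta)|^{-\beta}$, a factor that also appears in Ref. [7]. Therefore
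$$
\mathbb E_\eta\sum_jF(y_j,t_j;\{y_m\}_{m\ne j})
=\frac1{\sqrt\pi Z(\eta)}\int dy\int_0^\infty dt\;t^{b-1}e^{-tq(y)}\;\mathbb E\left[\Big|\frac{\zeta(y)}{\zeta(i\eta)}\Big|^\beta F(y,t;X)\right].\tag{B1}
$$
In particular, given all the levels, $t_j$ has density $q(y_j)^bt^{b-1}e^{-tq(y_j)}/\Gamma(b)$. We next show that the levels under $\mathbb E_\eta$ have the correlation functions $\rho_m$ of Sec. III B.

### 2. Approximation by a circular ensemble

Let $M$ be even, and set
$$
z=e^{2\pi ix/M},\qquad\alpha=e^{-2\pi\eta/M},\qquad \ell(x)=\frac M{2\pi}(1-\alpha z).
$$
Then $\ell(x)\to\eta-ix$ as $M\to\infty$. Consider $M$ points in $(-M/2,M/2]$, extended periodically, with density proportional to
$$
\prod_{j<m}|z_j-z_m|^\beta\prod_j|\ell(x_j)|^{-\beta}.\tag{B2}
$$
We claim that they converge in law to the levels under $\mathbb E_\eta$.

Let $I_M$ be the average of $\prod|1-\alpha z_j|^{-\beta}$ in the circular $\beta$-ensemble of size $M$, whose normalization is $\Gamma(1+Mb)/\Gamma(1+b)^M$ [12]. Put $c=(M-1)b$. Singling out one point of (B2) gives
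$$
\mathbb E^{(M)}\sum_jF=B_M\int_{-M/2}^{M/2}\frac{dy}{|\ell(y)|^\beta}\,\mathbb E\left[\Big|\frac{\zeta_M(y)}{\zeta_M(i\eta)}\Big|^\beta F(y;X_M)\right],
$$
$$
B_M=\frac{\Gamma(1+b)\Gamma(1+c)}{\Gamma(1+Mb)\,I_M}\Big(\frac M{2\pi}\Big)^\beta\alpha^{-c}.
$$
Here $X_M$ is the periodic circular ensemble with $M-1$ points per period. We used $\zeta_M(y)=\prod\sin[\pi(x_j-y)/M]/\sin(\pi x_j/M)$, the product being over one period.

To evaluate $I_M$, take independent weights $(w_j)$ with the Dirichlet law of parameter $b$. The Dirichlet integral gives
$$
\prod_j|1-\alpha z_j|^{-\beta}=\mathbb E_w\Big(1+\alpha^2-2\alpha\,{\rm Re}\sum w_jz_j\Big)^{-Mb}.
$$
By Killip and Nenciu [15], $\xi=\sum w_jz_j$ has density proportional to $(1-|\xi|^2)^{c-1}$ on the unit disc. Writing ${\rm Re}\,\xi=1-2s/M$, we find
$$
I_M=\frac{2\,\Gamma(c+1)\,\alpha^{-Mb}}{M\sqrt\pi\,\Gamma(c+\frac12)}\int_0^M\Big(\frac{4s}M\Big)^{-b-\frac12}\Big(1-\frac sM\Big)^{c-\frac12}\Big(1+\frac{M\sinh^2(\pi\eta/M)}s\Big)^{-Mb}ds.
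$$
The product of the last two factors tends to $e^{-bs-b\pi^2\eta^2/s}$. For large $M$ it is at most $e^{-bs/2}(1+\pi^2\eta^2/s)^{-b}$. Dominated convergence and the substitution $s=b\pi^2/\tau$ give
$$
I_M\sim b\sqrt\pi\Big(\frac M{4b\pi^2}\Big)^be^{2\pi b\eta}Z(\eta),\qquad\text{so}\qquad B_M\to\frac{\Gamma(b)}{\sqrt\pi Z(\eta)}.
$$
This is the constant in (B1) after integration over $t$. The lemma of Appendix A and Fatou's lemma therefore give $\liminf\mathbb E^{(M)}\sum F\ge\mathbb E_\eta\sum F$ for continuous $F\ge0$.

Let $\Phi$ be a continuous function of the whole configuration with $0\le\Phi\le1$. Take $F=\Phi\,\chi(y)/(\delta+\sum_m\chi(y_m))$, where $\chi\ge0$ is continuous with compact support. Then $\sum F\le\Phi$. Letting $\delta\to0$ and enlarging the support yields $\liminf\mathbb E^{(M)}\Phi\ge\mathbb E_\eta\Phi$. The same inequality for $1-\Phi$ proves the claim.

The correlations of (B2) follow from the general formulas of Ref. [16], which we state in operator form. We work with functions satisfying $f(x+M)=-f(x)$. On these, the inverse of $\partial=d/dx$ is the operator $\epsilon$ with kernel $\frac12{\rm sgn}(x-y)$ on one period. With $\nu=(M-1)/2$ and $m$ running over $\mathbb Z+\frac12$, let
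$$
V={\rm span}\{z^m/|\ell|:|m|\le\nu\},\qquad \widetilde V={\rm span}\{z^m/|\ell|^2:|m|\le M-\tfrac12\}.
$$
Both spaces are closed under complex conjugation. Denote their orthogonal projections by $\Pi_M$ and $\widetilde\Pi_M$. Then the process (B2) is:

- for $\beta=2$, determinantal with kernel $\Pi_M$;
- for $\beta=1$, Pfaffian of the form (10), with $Q$ the kernel of $\epsilon(\Pi_M\epsilon\Pi_M)^{-1}\epsilon$;
- for $\beta=4$, Pfaffian of the form (10), with $Q$ the kernel of $\frac12(\widetilde\Pi_M\partial\widetilde\Pi_M)^{-1}$.

The inverses are taken on $V$ and $\widetilde V$ and extended by zero. By Hadamard's inequality, it suffices to prove locally uniform convergence of the kernel entries.

### 3. $\beta=2$

Put $u=z^\nu/|\ell|$ and $\eta_M=M(1-\alpha^2)/(4\pi)$, so that $\eta_M\to\eta$ and $\|u\|^2=\pi/\eta_M$. The function $u$ and the functions $z^m\ell/|\ell|$ with $-\nu\le m<\nu$ form an orthogonal basis of $V$, because $z^\nu/\ell$ contains only powers $z^m$ with $m\ge\nu$. Thus
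$$
\Pi_M(x,y)=\frac{\ell(x)\bar\ell(y)}{|\ell(x)\ell(y)|}\,\frac1M\sum_{m=-\nu}^{\nu-1}e^{2\pi im(x-y)/M}+\frac{\eta_M}\pi u(x)\bar u(y).
$$
This converges to Eq. (9) locally uniformly, together with its derivatives.

### 4. $\beta=1$

We invert $\Pi_M\epsilon\Pi_M$ by a finite rank correction, in the spirit of Widom [17]. The Bessel functions that arise also occur in averages of half-integer powers of characteristic polynomials [18].

Take a real $f=z^\nu P(1/z)/|\ell|\in V$, where $P$ is a polynomial of degree less than $M$. Poisson's formula gives
$$
\langle u,f\rangle=\int\bar uf=\pi P(\alpha)/\eta_M.
$$
Since $(\log|\ell|)'={\rm Im}(1/\ell)$, we have $f'+{\rm Im}(f/\ell)\in V$. Moreover, $[P(1/z)-P(\alpha)]/(1-\alpha z)$ is a polynomial in $1/z$ of degree less than $M$, so $f/\ell-P(\alpha)u/\ell\in V$. Consequently
$$
f'+\frac{\eta_M}\pi\,{\rm Im}\big(\langle u,f\rangle\,u/\ell\big)\in V.\tag{B3}
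$$

Continue $|\ell|$ analytically as $(M/2\pi)(1-\alpha z)^{1/2}(z-\alpha)^{1/2}z^{-1/2}$, and define
$$
G(x)=\frac{\eta_M}\pi\int_{i\eta}^xu(t)\Big(\frac1{\ell(t)}-c_M\Big)dt.
$$
The path runs from $i\eta$ to $0$ and then along the real axis. In the variable $z$, the integrand is $z^{M/2-1}(z-\alpha)^{-1/2}dz$ times a function analytic in $|z|<1/\alpha$. Hence $G=(z-\alpha)^{1/2}G_1(z)$, with $G_1$ analytic in that disc.

Choose the constant $c_M$ so that the integral from $z=\alpha$ to $z=0$ vanishes. Then $G_1=O(z^{M/2})$ at $0$, and $G/|\ell|$ contains only powers $z^m$ with $m\ge\nu+1$. Thus $G$ is antiperiodic, and both $G$ and $\bar G$ are orthogonal to $V$.

Set
$$
W_M(x,y)=\Pi_M(x,y)+{\rm Im}\,[G(x)\bar u(y)].
$$
Then $W_M\Pi_M=W_M$ and $\Pi_MW_M=\Pi_M$. By (B3), $\partial W_M$ has its range in $V$. Since $\Pi_M\epsilon\,\partial W_M=\Pi_M$, the operator $\partial W_M$ is the required inverse, and $Q=W_M\epsilon$. The kernel $Q$ is antisymmetric and $\partial_yQ=-W_M$. It follows that $Q(x,y)=\int_y^xW_M(x,t)\,dt$ and $\partial_xQ(x,y)=W_M(y,x)$.

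It remains to take the limit. The constant $c_M$ is the mean of $1/\ell(iv)$ over $v>\eta$ with the weight
$$
e^{-\pi v}\big[(1-e^{-2\pi(v+\eta)/M})(1-e^{-2\pi(v-\eta)/M})\big]^{-1/2}.
$$
We have $M(1-e^{-2\pi t/M})\ge\min(t,1)$ for $t>0$, so dominated convergence applies. Put $v=\eta\cosh t$ and integrate by parts, using $d\tanh(t/2)=dt/(1+\cosh t)$. This gives
$$
\eta c_M\to\frac1{K_0(\pi\eta)}\int_0^\infty\frac{e^{-\pi\eta\cosh t}}{1+\cosh t}\,dt=\gamma.
$$
In the same way $G(0)\to-iA/\pi$. Locally uniformly on the real axis,
$$
u(x)\to\frac{e^{i\pi x}}{\sqrt{q(x)}},\qquad G'(x)\to\frac{e^{i\pi x}}{\pi\sqrt{q(x)}}\Big(\frac\eta{\eta-ix}-\gamma\Big).
$$
Hence $W_M\to W$ and $\partial_xW_M\to\partial_xW$, with $W$ as in Eq. (11). All four kernel entries converge.

### 5. $\beta=4$

The space $\widetilde V$ is spanned by the $z^m$ with $|m|\le M-\frac32$, the function $\psi=z^{M-1/2}/\ell$, and $\bar\psi$. These have disjoint Fourier supports, so $\widetilde\Pi_M\partial\widetilde\Pi_M$ is diagonal in this basis. Therefore
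$$
Q(x,y)=\sum_{|m|\le M-3/2}\frac{e^{2\pi im(x-y)/M}}{4\pi im}+\frac{{\rm Im}[\psi(x)\bar\psi(y)]}{-i\langle\psi,\psi'\rangle}.
$$
Here $\psi(x)\to e^{2\pi ix}/(\eta-ix)$, and
$$
-i\langle\psi,\psi'\rangle=\frac{(2\pi)^3}{M^2}\sum_{j\ge0}\Big(M-\frac12+j\Big)\alpha^{2j}\to\frac{\pi(1+4\pi\eta)}{2\eta^2}.
$$
Thus $Q$ converges to Eq. (12) locally uniformly, together with its derivatives.

### 6. Inversion of the average

By inclusion–exclusion, $J_\eta$ is the density of consecutive triples under $\mathbb E_\eta$ for real $\eta>0$. In the right half-plane $K_0$ has no zeros, and $K_1(z)/K_0(z)=1+O(1/z)$ at infinity. So $\gamma$, $A$ and all kernel entries are analytic and bounded in ${\rm Re}\,\eta\ge\eta_0$, locally uniformly in $x,y$. By Hadamard's inequality, the same holds for $J_\eta$. Hence
$$
Y(\eta):=Z(\eta)\,q(y_j)^bJ_\eta(\mathbf y)=O\big(|\eta|^be^{-2\pi b\,{\rm Re}\,\eta}\big).
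$$
Bromwich inversion in the variable $\eta^2$ now gives, for $\eta>\eta_0$,
$$
Y(\eta)=\int_0^\infty e^{-\eta^2\omega}\,\widehat Y(\omega)\,d\omega,\qquad
\widehat Y(\omega)=\int_{\eta_0-i\infty}^{\eta_0+i\infty}\frac{\eta\,d\eta}{\pi i}\,e^{\omega\eta^2}Y(\eta).
$$
The bound on $Y$ justifies moving the contour from ${\rm Re}\,\eta^2=\eta_0^2$ to ${\rm Re}\,\eta=\eta_0$.

Let $\mathcal M_\tau(d\mathbf y,dw)$ be the expected counting measure, at fixed $\tau$, of consecutive triples and their $j$th overlaps. Let $\chi(\mathbf y,t)$ be continuous with compact support in $\{y_1<y_2<y_3,\ t>0\}$. Apply the conditional density of $t_j$ from Sec. B1 to the function $\chi(\mathbf y,t)e^{\eta^2t}$. The result is
$$
\int d\tau\,\tau^{b-\frac32}e^{-b^2\pi^2/\tau}\!\int\mathcal M_\tau(d\mathbf y,dw)\,\chi(\mathbf y,\tau w)\,e^{-\eta^2\tau(1-w)}
=\int d\mathbf y\,dt\;\chi(\mathbf y,t)\,\frac{t^{b-1}e^{-ty_j^2}}{\Gamma(b)}\,Y(\eta).
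$$
Both sides are Laplace transforms in $\omega=\tau(1-w)$. With $t=\tau w$ we have $dt\,d\omega=\tau\,d\tau\,dw$. Uniqueness of the Laplace transform shows that $\mathcal M_\tau$ has the density (14) for almost every $\tau$.

Finally, write $a=a_0/\sqrt{2\tau}$ in Eq. (5), with $a_0$ a standard Gaussian. Each level and overlap is then continuous in $\tau$, and an interval contains at most one more level than it has points of $X$. Hence $\mathcal M_\tau$ is vaguely continuous in $\tau$. So is the measure with density (14), and the identity holds for every $\tau>0$. Equation (15) follows by a change of variables. ∎

## APPENDIX C: PROOF OF THEOREM 3

We use spectral averaging [19]. A related use for the Palm measure of ${\rm Sine}_\beta$ appears in Ref. [20]. We claim that the spectrum seen from the selected level has the law of
$$
\mathcal Y_\tau=\{x:\ \tau x+S(x)=S(0)\}.\tag{C1}
$$

Shifting the cutoff in Eq. (4) by a fixed amount does not change the limit, so $S$ is stationary. Changing $a$ in Eq. (5) therefore only translates the law of the marked spectrum. For $\chi\ge0$ with $\int\chi=1$,
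$$
\mathbb E\sum_jw_jF(\{y_m-y_j\}_m)=\int da\;\mathbb E\sum_jw_j\,\chi(y_j)F(\{y_m-y_j\}_m),
$$
where $a$ is deterministic on the right. On each gap of $X$, substitute $a=y+S(y)/\tau$, for which $w_j\,da=dy$. The right side becomes
$$
\int dy\,\chi(y)\,\mathbb EF\big(\{x:\tau x+S(y+x)=S(y)\}\big)=\mathbb EF(\mathcal Y_\tau),
$$
which proves the claim. The same argument shows that the selected overlap has the law of $(1+T/\tau)^{-1}$. This is the perturbative overlap of Ref. [7], and it explains the agreement noted in Sec. IV.

*(a)* The set $\mathcal Y_\tau$ has one point in each gap of $X$, and the point in the central gap is $0$. On each gap, $\tau x+S(x)$ increases with $x$. It increases with $\tau$ when $x>0$ and decreases with $\tau$ when $x<0$. Every nonzero point therefore moves away from $0$ as $\kappa$ grows.

*(b)* As $\tau\to\infty$, each nonzero point tends to the end of its gap nearest the origin, so $\mathcal Y_\tau\to X\cup\{0\}$. By the Palm inversion formula, the origin is uniform in a gap chosen with bias proportional to its length. When the origin is the middle level, the ratio thus has density $(1+r)^{-2}$. When it is the top level, it lies a distance $rs_1<s_2$ beyond the spacing $s_1$, which gives the density $\Theta(r)$. Reflection gives the third term of Eq. (16).

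*(c)* We have $\Theta(0^+)=\mathbb Es_1=1$, and
$$
\Theta(1/r)\le\mathbb E[s_1\mathbf 1_{s_1<r^{3/4}}]+r\,\mathbb E[s_2\mathbf 1_{s_2>r^{-1/4}}]=O(r^{9/4}).
$$
Here we used that for $\beta=1,2,4$ the spacing density is $O(s)$ at zero and has all moments [12]. Hence $p_{\rm weak}(0^+)=2/3$.

As $\tau\to0$, $\mathcal Y_\tau$ converges almost surely to $\mathcal Y_0$. Average its law with a weight proportional to $\tau m_\eta(\tau)$. This weight concentrates at $\tau=0$ as $\eta\to\infty$, so the mixture tends to the law of $\mathcal Y_0$. Given the levels, $t_j$ has mean $b/q(y_j)$. The nonzero points of the mixture therefore have correlation functions
$$
\frac{\int dy\;q(y)^{-1}\rho_{m+1}(y,y+x_1,\dots,y+x_m)}{\int dy\;q(y)^{-1}\rho_1(y)}.\tag{C2}
$$

As $\eta\to\infty$, the kernels approach Dyson's translation invariant kernels [12], uniformly for bounded $x-y$. To see this, write
$$
\Pi(x,y)=\frac{\sin[\vartheta(x)-\vartheta(y)]}{\pi(x-y)},\qquad\vartheta(x)=\pi x+\arctan(x/\eta).
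$$
Thus $\Pi-{\rm s}(x-y)$ and its first derivatives are $O(1/\eta)$. In Eq. (11), the braces are uniformly bounded by one integration by parts, their $x$-derivative is uniformly bounded, and their prefactor is $O(1/\eta)$. The second term of Eq. (12) and its derivatives are also $O(1/\eta)$.

Hence (C2) converges, with Hadamard bounds, to the correlation functions of the reduced Palm measure of ${\rm Sine}_\beta$. So $\mathcal Y_0$ has the Palm law, under which each of the three ratios has the law of $s_2/s_1$. ∎
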